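# The Growth Rate of Random Fibonacci Sequences Is Locally Absolutely Continuous

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\lambda(\beta)$ be the Lyapunov exponent of the recurrence $x_{n+1}=x_n\pm\beta x_{n-1}$ with independent fair signs. Numerical plots of $\lambda$ look fractal for $\beta>1/4$. We prove that on every compact interval of $\beta>0$ the function $\lambda$ is absolutely continuous, with derivative in $L^q$ for some $q>1$. Its graph over such an interval therefore has finite length. The proof rests on an entropy inequality, valid for all $\beta\ge 1/4$, which says that the invariant distribution of the Riccati variable has dimension greater than $1/2$. We also show that this distribution never has an infinitely differentiable density.

## I. INTRODUCTION

If a fair coin decides whether the last two terms of the Fibonacci sequence are added or subtracted, the terms still grow exponentially [1], and the rate can be computed from an explicit singular measure [2]. Embree and Trefethen [3] inserted a parameter,
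$$x_{n+1}=x_n\pm\beta x_{n-1},\qquad \beta>0, \tag{1}$$
and plotted the Lyapunov exponent $\lambda(\beta)$. For $\beta>1/4$ the plot stays jagged under magnification, which suggested a fractal.

Sire and Krapivsky [4] expanded $\lambda$ at weak and at strong disorder. They asked whether the curve really is a fractal. They also asked how their smooth perturbative invariant densities can be reconciled with the singular measure at $\beta=1$.

The function $\lambda$ is analytic for $\beta<1/4$ [5] and locally Hölder continuous everywhere [6]. Integral formulas are available when $\beta^{-1/2}=2\cos(\pi/k)$ [7]. For $\beta>1/4$ we know of no published regularity beyond Hölder continuity.

General principles cannot give much more. Lyapunov exponents of Bernoulli products can have small Hölder exponents [8,9]. In the Anderson–Bernoulli model the density of states, whose logarithmic potential is the Lyapunov exponent, has a singular part at large coupling [10]. Bourgain [11] obtained differentiability in the energy for that model, but only at small couplings with special arithmetic properties.

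Our main result answers the first question of Ref. [4] in the negative. The signs in Eq. (1) are independent and fair throughout.

**Theorem 1.** *On every compact subinterval of $(0,\infty)$ the function $\lambda$ is absolutely continuous, and $\lambda'\in L^q$ for some $q>1$ depending on the interval. In particular, $\lambda$ is differentiable almost everywhere, and its graph over the interval has finite length.*

To describe the mechanism, put $\delta=\beta^{-1/2}$ and $\lambda=\frac12\ln\beta+\gamma(\delta)$. After a change of signs, the rescaled Riccati variable obeys
$$r'=\epsilon\delta-\frac1r,\qquad \epsilon=\pm1. \tag{2}$$
Let $r$ have the invariant distribution $\nu$ of this map, and let $\epsilon$ be an independent fair sign. The information that $r'$ carries about $\epsilon$ is
$$h(\delta)=\mathbb E\ln\bigl(1+\epsilon s(r')\bigr),\qquad s(r')=\mathbb E[\epsilon\mid r']. \tag{3}$$

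**Theorem 2.** *For every $0<\delta\le2$, that is, for every $\beta\ge1/4$, one has $h(\delta)>\gamma(\delta)$.*

Since $\nu$ has dimension $h/2\gamma$ [12], its dimension exceeds $1/2$. The roughness of $\gamma$ comes from the real zeros of a random polynomial in $\delta$. Each zero is created by a short resonant stretch of signs. The signs to the left and to the right of that stretch displace it by two independent amounts, each of dimension greater than $1/2$. We show that their sum is spread out enough to have a density.

The invariant distribution itself stays rough, which bears on the second question of Ref. [4].

**Theorem 3.** *For no $\beta>0$ does $\nu$ have a density in $C^\infty(\mathbb R)$.*

Several ideas are borrowed. Averaging over the relative size of two displacements is Kaufman's proof of Marstrand's projection theorem [13]. Hochman and Shmerkin [14] used such averaging at small scales. The closest precedent is the work of Paik and Shmalo [15] on absolute continuity of Furstenberg measures at a fixed parameter. It builds on Kittle [16] and obtains a random dilation from Li's spectral gap [17]; Lemma 2 below is an elementary substitute for that input. The treatment of resonances follows the pattern of Refs. [18,19]. Theorem 3 adapts the bootstrapping argument of Lewis and Zagier [20].

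Section II collects standard estimates. In Sec. III we prove Theorem 2 and draw two consequences. Theorem 1 is proved in Sec. IV and Theorem 3 in Sec. V. Section VI lists some open questions.

## II. GENERALITIES

### A. Transfer matrices

Let $\sigma_n$ be the sign in Eq. (1). Define $s_0=s_1=1$, $s_{n+1}=-\sigma_ns_{n-1}$ and $u_n=s_n\delta^nx_n$. Then $u_{n+1}=\epsilon_n\delta u_n-u_{n-1}$, where the signs $\epsilon_n=s_ns_{n+1}$ are again independent and fair. Thus $\gamma$ is the Lyapunov exponent of the matrices
$$A_\epsilon=\begin{pmatrix}\epsilon\delta&-1\\1&0\end{pmatrix}.$$

The group they generate contains two unipotents with different fixed lines. By Furstenberg's theorem [1,21], $\gamma>0$, and the invariant distribution $\nu$ on the projective line is unique and has no atoms. Uniqueness implies that $\nu$ is even and depends weakly continuously on $\delta$. Hence $\gamma$ is continuous.

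We identify a word $w=\epsilon_1\cdots\epsilon_k$ with the matrix $A_{\epsilon_1}\cdots A_{\epsilon_k}$ and write
$$w=p\begin{pmatrix}1&y\\x&xy+p^{-2}\end{pmatrix}.$$
Here $p(w)$ is a polynomial in $\delta$, and $x(w),y(w)$ are rational functions. The number $x(w)$ is the slope of $we$, where $e=(1,0)^T$. Reversing the word replaces $(x,y)$ by $(-y,-x)$. If $w'$ has coordinates $p',x',y'$, then
$$p(ww')=pp'(1+yx'),\qquad x(ww')=x+\frac{x'}{p^2(1+yx')},\qquad y(ww')=y'+\frac{y}{p'^2(1+yx')}. \tag{4}$$

### B. Standard estimates

Let $\delta$ range over a compact interval $J\subset(0,\infty)$, and put $\gamma_0=\min_J\gamma$. Positive constants $c,C$ may depend on $J$ and may change from line to line. For a random word $w$ of length $k$, a unit vector $v$, and an arc $I$ of the projective line,
$$\mathbb P\bigl(\bigl|\ln|wv|-k\gamma\bigr|>t\bigr)\le Ce^{-ct^2/k}, \tag{5}$$
$$\mathbb P(wv\in I)\le C\bigl(|I|+e^{-k}\bigr)^c. \tag{6}$$
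These estimates go back to Le Page and Guivarc'h [21,22]. We recall why they are uniform in $\delta$.

Take any continuous function of $\delta$, the current sign and the current line. By uniqueness of $\nu$ and compactness, its expected time averages converge uniformly in $\delta$ and in the initial line. Azuma's inequality, applied to long blocks, then gives the *uniform large deviation bound*: a fixed deviation of the average over $k$ steps has probability at most $Ce^{-ck}$.

Apply this to $\ln|A_\epsilon v|$. The sine of the angle between $wv$ and $wv'$ is at most $1/(|wv||wv'|)$, so its expectation is at most $Ce^{-ck}$. The expected logarithmic growth at step $k$ is therefore $\gamma+O(e^{-ck})$. Summing these errors shows that $\ln|wv|-k\gamma$ differs by a bounded term from a martingale with bounded increments. This gives Eq. (5).

For Eq. (6), write $w=w_1w_2$, where $w_1$ has length $j=\min(k,\lfloor c\ln(1/|I|)\rfloor)$ and $c$ is so small that $\|w_1\|^3|I|\le1$. Let $v'$ and $v_0$ be unit vectors along $w_2v$ and in $I$. If $wv\in I$, then $|w_1v'|\le1+1/|w_1^{-1}v_0|$. By Eq. (5) for $w_1$ and for its transpose, this has probability at most $Ce^{-cj}$.

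We also need a large sieve inequality. Suppose that a real random variable $X$ and an event $G$ satisfy $\mathbb P(G,\,X\in I)\le\Gamma$ for all intervals of length $1/T$. Then, for every random variable $F$,
$$\int_{-T}^{T}\bigl|\mathbb E[F1_Ge^{i\xi X}]\bigr|^2d\xi\le CT\Gamma\,\mathbb E|F|^2. \tag{7}$$
To see this, majorize the indicator of $[-T,T]$ by a Gaussian, expand the square, and apply Schur's test.

## III. THE INVARIANT DISTRIBUTION

### A. Proof of Theorem 2

Put $\mu=\mathbb E|s(r')|$ and
$$\Psi(\mu)=\tfrac12\bigl[(1+\mu)\ln(1+\mu)+(1-\mu)\ln(1-\mu)\bigr].$$
The function $\Psi$ is even and convex, so $h=\mathbb E\Psi(s)\ge\Psi(\mu)$. We show that $\Psi(\mu)>\gamma$. Recall that $\gamma=\mathbb E\ln|r|$. The logarithms below are integrable by Eq. (6).

*An exact identity.* Let $\delta=2\cos\alpha$ with $0<\alpha<\pi/2$. Put $\zeta=e^{i\alpha}$ and $\phi=\pi/2-\alpha$. Let $F(r)=\ln(\zeta-r)$, with imaginary part in $(0,\pi)$. Equation (2) gives $\zeta-\epsilon r'=(\zeta-\epsilon r)/(\zeta\epsilon r)$, and hence
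$$F(\epsilon r')=F(\epsilon r)-\ln|r|-i\alpha+i\pi1_{\{\epsilon r<0\}}.$$
Since $\nu$ is even and invariant, $\mathbb EF(\epsilon r)=\frac12\mathbb E[F(\epsilon r')+F(-\epsilon r')]$.

Write $F(r)-F(-r)=-\theta(r)+i\omega(r)$, where $\theta$ and $\omega$ are real and odd and $|\omega|<\pi$. Taking expectations above yields
$$\mathbb E[\epsilon\,\theta(r')]=2\gamma,\qquad \mathbb E[\epsilon\,\omega(r')]=2\phi. \tag{8}$$
From $(\zeta-r)/(\zeta+r)=(1-r^2+2ir\sin\alpha)/(1+\delta r+r^2)$ one finds
$$\theta=\Theta(\omega),\qquad \Theta(\omega)=\operatorname{arsinh}(\tan\phi\,\sin\omega).$$

By Eq. (8), $\mu>0$. Under the probability measure $|s|\,d\nu/\mu$, the variable $\tilde\omega=\omega\operatorname{sign}s$ has mean $2\phi/\mu$, and $\Theta(\tilde\omega)$ has mean $2\gamma/\mu$. The function $\Theta(\max(\omega,\pi/2))$ is concave on $[-\pi,\pi]$ and majorizes $\Theta$. Put $\omega_1=\max(2\phi/\mu,\pi/2)\le\pi$. Jensen's inequality and $\phi\le\mu\omega_1/2$ give, for $\mu<1$,
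$$\sinh(2\gamma/\mu)\le\tan(\mu\omega_1/2)\sin\omega_1. \tag{9}$$

*The case $\mu\le15/16$, $\delta<2$.* By Eq. (9) it suffices to check that
$$\mu^{-1}\tan(\mu\omega/2)\sin\omega<\mu^{-1}\sinh\bigl(2\Psi(\mu)/\mu\bigr),\qquad \pi/2\le\omega\le\pi. \tag{10}$$
Both sides are power series in $t=\mu^2$ with nonnegative coefficients, so both are convex in $t$.

The left side is largest at the unique zero in $(\pi/2,\pi)$ of the increasing function $\mu^{-1}\sin\mu\omega+\tan\omega$. For $\mu=0,\ 4/5,\ 15/16$ this zero is near $2.03,\ 2.26,\ 2.48$, and the maximum is below $0.91,\ 1.23,\ 1.52$. So the left side lies below the broken line in $t$ through these three values.

The first segment of that line is $0.91+t/2$. The right side is at least $1+t/3+19t^2/120$, which is larger. For the second segment we use the tangent to the right side at $t=0.81$, which has value $1.482\ldots$ and slope $1.19\ldots$ there. At the two ends of the segment this tangent exceeds $1.27$ and $1.56$. This proves Eq. (10).

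*The remaining cases.* We first bound $\gamma$ from above. Let $g(u)=\max(u,1)-1/10$ and $u=1/|r|$. By invariance,
$$2\gamma=\mathbb E\ln\frac{g(\delta+u)\,g(|\delta-u|)}{u^2g(1/u)^2}.$$
Suppose that $\delta\le d+0.1$, where $1.7\le d\le1.9$. For $u\le1$ the ratio is at most $(d+u)\max(d-u,0.9)/(1-u/10)^2$. For $u\ge1$ it is at most $(d+u)(u-0.1)/(0.9u)^2$. Maximizing over $u$ gives
$$e^{2\gamma}\le\max\Bigl(\frac{d^2}{1-d^2/100},\ \frac{d+1}{0.9}\Bigr). \tag{11}$$

Next we bound $\mu$ from below, using $\mu\ge\mathbb E[\epsilon\operatorname{sign}r']=1-2\,\mathbb P(\epsilon r'<0)$. At each step $\epsilon r'=\delta\pm1/|r|$, and the signs $\pm$ are independent and fair. A plus step leaves $|r|>\delta$.

If $\delta\ge2\cos(\pi/k)$, induction shows that the next $j\le k-2$ minus steps give
$$\epsilon r'>\frac{\sin((j+2)\pi/k)}{\sin((j+1)\pi/k)}\ge0 .$$
So $\epsilon r'<0$ requires $k-1$ consecutive minus steps, and $\mu\ge1-2^{2-k}$.

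We use this with $k=7$ and $k=9$, noting that $2\cos(\pi/7)<1.802$ and $2\cos(\pi/9)<1.88$:

| range of $\delta$ | $\mu$ is at least | $\Psi(\mu)$ exceeds | $\gamma$ is below, by Eq. (11) |
|---|---|---|---|
| $(0,1.802]$ | $15/16$ (otherwise done) | $0.554$ | $0.550$ |
| $[1.802,1.88]$ | $31/32$ | $0.612$ | $0.593$ |
| $[1.88,2]$ | $127/128$ | $0.667$ | $0.661$ |

This completes the proof. ∎

### B. Dimension greater than one half

Fix $\delta_0\in(0,2]$. We need the dimension bound in a form that is uniform near $\delta_0$.

**Lemma 1.** *There are a compact neighborhood $J$ of $\delta_0$ and $D\in(1/2,1)$ with the following property. For $\delta\in J$, $M\ge1$ and $k\ge CM$, there is a set $G$ of words of length $k$, of probability at least $1-Ce^{-cM}$, such that*
$$\mathbb P(w\in G,\ we\in I)\le Ce^{-DM}$$
*for every arc $I$ of length $e^{-M}$.*

*Proof.* Shrink $s$ in Eq. (3) slightly and approximate it in $L^1(\nu)$ by a Lipschitz function. By Theorem 2 and continuity in $\delta$, we obtain positive Lipschitz functions $g_\pm$ on the projective line, with $g_++g_-=1$, and constants such that throughout some $J$,
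$$\gamma(\delta)<\gamma_1<\gamma_2<h_1<\mathbb E\ln2g_\epsilon(r').$$

Put $j=\lfloor M/2\gamma_2\rfloor$ and $v_i=A_{\epsilon_i}\cdots A_{\epsilon_k}e$. Let $G$ consist of the words for which $\prod_{i\le j}2g_{\epsilon_i}(v_i)\ge e^{h_1j}$ and all prefixes of length at most $j$ have norm at most $e^{\gamma_1j}$. Section II B bounds the probability of its complement.

Fix $v'\in I$ and put $v_i'=(A_{\epsilon_1}\cdots A_{\epsilon_{i-1}})^{-1}v'$. Summing first over $\epsilon_j$, then over $\epsilon_{j-1}$, and so on, gives
$$\sum_{\epsilon_1,\dots,\epsilon_j}\ \prod_{i\le j}g_{\epsilon_i}(v_i')=1 .$$
If $w\in G$ and $we\in I$, then the lines $v_i$ and $v_i'$ are within $e^{2\gamma_1j-M}\le e^{-cj}$ for all $i\le j$. The prefix of $w$ therefore contributes at least $c\,2^{-j}e^{h_1j}$ to the sum. Such prefixes have total probability at most $Ce^{-h_1j}$. Any $D\in(1/2,1)$ with $D\le h_1/2\gamma_2$ will do. ∎

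### C. Spread of the growth factor

By Eq. (4), $\ln|p|$ for a long word is nearly a sum of terms attached to blocks and to junctions between blocks. Such sums are spread out on exponentially small scales.

**Lemma 2.** *There is an integer $b$, depending only on $J$, with the following property. Let $\delta\in J$ and $1\le\ell\le W\le k/C$, and let $w_1,\dots,w_b$ be independent random words of length $k$. There is an event $\mathcal G$, of probability at least $1-Ce^{-c\ell}$, such that for arbitrary real functions $\varphi_i$ the sum*
$$S=\sum_{i\le b}\varphi_i(w_i)+\sum_{i<b}\ln|1+y(w_i)x(w_{i+1})|$$
*satisfies $\mathbb P(\mathcal G,\ S\in I)\le Ce^{C\ell-W}$ for every interval $I$ of length $e^{-W}$.*

*Proof.* Put $\tilde y=-1/y$. After changing the $\varphi_i$, the junction terms become $\ln|u_i|$, where $u_i=x(w_{i+1})-\tilde y(w_i)$.

Let $G$ be the set of words which, together with their reversals, belong to the sets of Lemma 1 for all integers $M\in[\ell,2W]$. Let $\mathcal G$ be the event that all $w_i\in G$ and all $|u_i|\in[e^{-\ell},e^{\ell}]$. Its probability is as stated, by Lemma 1 and Eq. (6).

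Choose a smooth $\psi$ with $0\le\psi\le1$, equal to $1$ for $|\ln|u||\le\ell$ and to $0$ for $|\ln|u||\ge\ell+1$, and with $|\psi^{(j)}(u)|\le C_j|u|^{-j}$. Set
$$\Phi(\tau)=\mathbb E\Bigl[e^{i\tau S}\prod_i1_G(w_i)\prod_i\psi(u_i)\Bigr].$$
This is a matrix element of a product of unimodular multipliers and $b-1$ copies of one operator $\mathcal K$ on $L^2(G)$. The kernel of $\mathcal K$ is $H(x(w')-\tilde y(w))$, where $H(u)=\psi(u)|u|^{i\tau}$.

Fix $\eta\in(0,1)$ with $(1+\eta)(1-D)<1/2$. Let $e^{C_1\ell}\le|\tau|\le e^W$ with $C_1$ large, and put $T=|\tau|^{1+\eta}$. Van der Corput's lemma gives $|\hat H|\le Ce^{\ell}|\tau|^{-1/2}$. Integration by parts gives $|\hat H(\xi)|\le C_je^{\ell}(e^{\ell}|\tau|/|\xi|)^j$ for every $j$, so $\int_{|\xi|>T}|\hat H|\le C/|\tau|$.

Expand $H$ in its Fourier integral and apply Eq. (7) to both $x$ and $\tilde y$. This yields
$$\|\mathcal K\|\le Ce^{\ell}|\tau|^{-1/2}\,T^{1-D}+C/|\tau|\le C|\tau|^{-c}.$$
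For $b$ large, $|\Phi(\tau)|\le C\tau^{-2}$ in this range. Esseen's concentration inequality now gives
$$\mathbb P(\mathcal G,\ S\in I)\le Ce^{-W}\int_{|\tau|\le e^W}|\Phi|\,d\tau\le Ce^{C_1\ell-W}. \qquad ∎$$

## IV. THE LYAPUNOV EXPONENT

For $\delta>2$ both maps (2) send $\{|r|\ge1\}$ into its interior, and $\gamma$ is analytic [5]. We therefore fix $\delta_0\le2$, take $J$ from Lemma 1, and choose a smooth $\chi\ge0$ supported in the interior of $J$.

Let $\Delta_N$, $N=1,2,\dots$, be smooth Littlewood–Paley projections in the variable $\delta$, onto frequencies $e^{N-1}\le|\xi|\le e^{N+1}$. We shall prove that for some $c'>0$,
$$\|e^N\Delta_N(\chi\gamma)\|_1=O(e^{-c'N}). \tag{12}$$
By Bernstein's inequality, the derivatives of the pieces $\Delta_N(\chi\gamma)$ are then summable in $L^q$ whenever $1-1/q<c'$. So Eq. (12) implies Theorem 1.

We use five lengths, all proportional to $N$. Let $1/\kappa$ be a large integer, and set
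$$\ell=\lceil\kappa^5N\rceil,\qquad m=\ell/\kappa,\qquad k_0=m/\kappa,\qquad W=k_0/\kappa,\qquad k_1=W/\kappa .$$
The constants $c,C$ do not depend on $\kappa$. We first take $\kappa$ small and then $N$ large. A quantity is *negligible* if it is $O(e^{-c'N})$ for some $c'>0$, which may depend on $\kappa$.

### A. Zeros of the trace

Let $n\approx C_0N$ be a multiple of $2m$, with $C_0$ a large constant. Let $T(\delta)$ be the trace of a random word of length $n$. It is a polynomial of degree $n$ with leading coefficient $\pm1$. Its zeros lie in $|z|\le2$, because for complex $|\delta|>2$ the word has an eigenvalue of modulus greater than one.

Split the word into halves $w_1,w_2$. By Eqs. (4)–(6), except with probability $Ce^{-cn}$,
$$|T|\simeq|p_1p_2(1+y_1x_2)(1+y_2x_1)|\simeq\frac{|w_1w_2e|}{|w_2e|}\cdot\frac{|w_2w_1e|}{|w_1e|},$$
with relative errors $O(e^{-cn})$. By Sec. II B, the logarithm of the last expression has mean $n\gamma+O(e^{-cn})$. The exceptional event is harmless, since factoring $T$ shows that $\|\ln|T|\|_{L^2(J)}\le Cn$ always. Hence
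$$\|\gamma-n^{-1}\mathbb E\ln|T|\,\|_{L^1(J)}\le Ce^{-cn}\le e^{-2N}. \tag{13}$$

Put $K=e^N\Delta_N\ln|\cdot|$ and $K_z=e^N\Delta_N\ln|\cdot-z|$. Then $K(u)=e^NK_*(e^Nu)$ for a fixed Schwartz function $K_*$ of mean zero. Also, $K_z$ is the convolution of $K$ with the Poisson kernel of $z$. Therefore
$$\|K_z\|_1\le C\min\bigl(1,\ e^{-N}/|\operatorname{Im}z|\bigr),\qquad K_z=K(\cdot-z)\ \text{ for real }z. \tag{14}$$

For $|z|\le2$, the derivative of $(\chi-\chi(\operatorname{Re}z))\ln|\cdot-z|$ has $L^1$ modulus of continuity $O(t\ln(1/t))$. So $e^N\Delta_N$ of this function is $O(Ne^{-N})$ in $L^1$. In view of Eq. (13), it remains to show that
$$\Bigl\|\,\mathbb E\sum_{T(z)=0}\chi(\operatorname{Re}z)K_z\Bigr\|_1\quad\text{is negligible.} \tag{15}$$

### B. Reduction to a single resonance

Put $\rho=e^{-\sqrt\kappa\,m}=e^{-\ell/\sqrt\kappa}$. Write $\chi=\sum_j\chi_j$, where $\chi_j\ge0$ is $C/\rho$-Lipschitz and supported in $I_j=[(j-1)\rho,(j+1)\rho]$. Let
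$$\Sigma_j=\sum_{T(z)=0}\chi_j(\operatorname{Re}z)K_z .$$
Always $\|\Sigma_j\|_1\le Cn$.

*Regular words.* Put $\eta=\gamma_0/10$ and $\bar\gamma=\gamma(j\rho)$. Consider a word divided into blocks of length $\ell$. Call it *regular* for $I_j$ if, at $\delta=j\rho$, every subword consisting of consecutive blocks satisfies
$$\bigl|\ln|p|-k\bar\gamma\bigr|\le\eta\ell,\qquad |x|,|y|\le e^{\eta\ell},$$
where $k$ is the length of the subword. By Eqs. (5) and (6), a random word of length at most $n$ is irregular with negligible probability.

For a regular word, and all complex $\delta$ in a disc $|\delta-j\rho|\le e^{-C\ell}$, we claim that
$$|p|=e^{k\bar\gamma+O(\ell)},\qquad |x|,\ |y|,\ |1+yx'|^{-1}\le e^{C\ell}. \tag{16}$$
Here the prime refers to an adjacent subword on the right.

At the center, $|1+yx'|\ge e^{-3\eta\ell}$ by Eq. (4). The coordinates of a single block vary over the disc by at most $e^{-C'\ell}$, where $C'$ is as large as we wish. Prefixing a block changes $x'$ by a map with derivative $[p(1+yx')]^{-2}$, of modulus less than $1/2$. By induction, $x$ varies by at most $e^{-\gamma_0\ell}$ for every subword, and so does $y$ by reversal. The product formula for $p$ then gives Eq. (16).

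By Cauchy's estimates, $x$, $y$ and $\ln p$ have derivatives at most $e^{C\ell}$ on the concentric disc of half the radius. That disc is much larger than $I_j$.

*Resonances.* Cut the random word into blocks $w_i$ of length $m$, indexed cyclically. Put $\Lambda=e^{\gamma_0m/20}$. Let $\Omega_i$ be the set of $\delta\in J$ at which one of the following fails:

- $|p|\ge\Lambda^{10}$ and $|x|,|y|\le\Lambda$ for both $w_i$ and $w_{i+1}$;
- $|1+y_ix_{i+1}|\ge1/\Lambda$.

These are polynomial inequalities of degree $O(m)$, so $\Omega_i$ has $O(m)$ components. Also $\mathbb E|\Omega_i|\le Ce^{-cm}\le\rho$. With $\mathcal R_j=\{i:\Omega_i\cap I_j\ne\emptyset\}$, it follows that for each $i$,
$$\sum_j\mathbb P(i\in\mathcal R_j)\le Cm. \tag{17}$$

Suppose first that $\mathcal R_j$ is empty. The listed inequalities then persist, up to a factor $2$, within complex distance $e^{-Cm}$ of $I_j$. There $w_i$ maps the disc of slopes $|u-x_{i+1}|\le\Lambda^{-3}$ into $|u-x_i|\le\Lambda^{-3}$, and it enlarges the first coordinate. The full product has an eigenvalue of modulus greater than one, so $T\ne0$. By Eq. (14), all such $j$ together contribute at most $ne^{Cm-N}$ to Eq. (15).

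Suppose next that $i\in\mathcal R_j$. The word complementary to $w_iw_{i+1}$ is independent of this event. If that word is regular for $I_j$, then Eq. (16) gives $\mathcal R_j\subset\{i-1,i,i+1\}$. In that case exactly one of the events
$$\mathcal E_{j,i'}=\{i'\in\mathcal R_j,\ i'-1\notin\mathcal R_j\}$$
occurs. By Eq. (17), irregular complements have negligible total contribution.

The expectation in Eq. (15) thus equals $\sum_{j,i}\mathbb E[1_{\mathcal E_{j,i}}\Sigma_j]$, up to a negligible error. Each $\mathcal E_{j,i}$ depends on three consecutive blocks only, and their probabilities add up to at most $Cn$. Conditioning on those three blocks reduces Eq. (15) to the following statement.

**Proposition.** *Fix $j$ and a word $Z$ of length $3m$. Let $T=\operatorname{tr}(ZR)$, where $R$ is a random word of length $n-3m$. Then $\|\mathbb E\Sigma_j\|_1$ is negligible, uniformly in $j$ and $Z$.*

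The next three subsections prove the Proposition. Events of negligible probability may be discarded.

### C. The zeros are simple

Let $R_k$ and $R^k$ consist of the first and the last $k$ letters of $R$. Put $X_k=x(R_k)$, $Y_k=y(R^k)$, and
$$f_k=(1,Y_k)\,Z\binom1{X_k},\qquad f=\frac{T}{p(R)}=(1,y(R))\,Z\binom1{x(R)}+\frac{Z_{22}}{p(R)^2}.$$
Suppose that $R$ is regular and $k$ is a multiple of $\ell$. By Eqs. (4) and (16), these functions are holomorphic on the smaller disc above, and
$$|f|,|f_k|\le e^{Cm},\qquad |f-f_k|\le e^{Cm-2\bar\gamma k}. \tag{18}$$
The same bounds hold for the first two derivatives.

Let $I$ be the interval concentric with $I_j$ and twice as long, and put $\tau=e^{-3\bar\gamma k_0}$. We claim that, except with negligible probability,
$$|f_{k_1}|+|f'_{k_1}|\ge\tau\quad\text{on }I. \tag{19}$$

At a given real $\delta$, the inequality $|f_k|\le t$ confines $R_ke$ to an arc of length $te^{Cm}$ determined by $Y_k$. We use this observation twice.

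Let $\sigma=e^{Cm-2\bar\gamma k_0}$ be the bound from Eq. (18) on $f_{k_1}-f_{k_0}$ and its derivative. The set
$$Q=\{\delta\in I:\ |f_{k_0}|\le2\sigma,\ |f'_{k_0}|\le2\sigma\}$$
has $O(k_0)$ components and depends only on $R_{k_0}$ and $R^{k_0}$. By the observation, Eq. (6) and Markov's inequality, $|Q|\le e^{-ck_0}$ except with negligible probability. Choose a point $\delta_*$ in each component.

Any point violating Eq. (19) lies in $Q$, and $|f'_{k_1}|\le3\sigma$ on $Q$. A violation therefore forces
$$|f_{k_1}(\delta_*)|\le\tau+3\sigma e^{-ck_0}$$
for some $\delta_*$. Now condition on $R_{k_0}$ and $R^{k_1}$, and write $R_{k_1}=R_{k_0}R'$. Since $\|R_{k_0}\|^2\le e^{2\bar\gamma k_0+C\ell}$, the last inequality confines $R'e$ to a prescribed arc of length $e^{Cm-ck_0}$. By Eq. (6) this has negligible probability, which proves Eq. (19).

By Eq. (18), the bound (19) with $\tau/2$ also holds for $f$, and for $f_k$ when $k\ge k_1$. This has two consequences.

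First, suppose that $f(z)=0$ with $z$ nonreal, $\operatorname{Re}z\in I_j$ and $|\operatorname{Im}z|\le e^{-N/2}$. Then also $f(\bar z)=0$, so $|f|+|f'|\le e^{Cm-N/2}$ at $\operatorname{Re}z$. This is impossible. By Eq. (14), nonreal zeros contribute negligibly.

Second, near a real zero each of these functions is monotone, with slope at least $\tau/4$ in absolute value, over a distance $\tau e^{-Cm}$. So the real zeros of $f_{k_1}$, $f_k$ and $f$ near $I_j$ correspond one to one, within distance $e^{-\bar\gamma k_1}$.

Up to a negligible error, we conclude that
$$\Sigma_j=\sum_{z_1}\chi_j(z_1)\,K(\cdot-z). \tag{20}$$
Here $z_1$ runs over the at most $n$ zeros of $f_{k_1}$ in $I_j$, and $z$ is the corresponding zero of $f$.

From now on we fix regular words $R_{k_1}$ and $R^{k_1}$ satisfying Eq. (19), and one zero $z_1$. The remaining letters are independent of $z_1$.

### D. Displacement of a zero

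Choose a multiple $k$ of $\ell$ with $2\bar\gamma k=N-W+O(\ell)$. Let $z_2$ be the zero of $f_k$ corresponding to $z_1$. Write
$$R=R_k\,V\cdots V'R^k,\qquad R_k=w_0w_1\cdots w_bw_{b+1}.$$
Here $V$, $V'$ and $w_1,\dots,w_{b+1}$ have length $k_1$, and $b$ is as in Lemma 2. For small $\kappa$, the word $w_0$ contains $R_{k_1}$.

Let $R$ be regular. Equations (18) and (19) give $|z-z_2|\le e^{2W-N}$, so
$$z=z_2-f(z_2)/f'(z_2)+O(e^{-3N/2}).$$
At $z_2$ we have $f=f_{k+k_1}-f_k+O(e^{-N-\bar\gamma k_1})$. The function $f_k$ is affine in each of $X_k$ and $Y_k$, and by Eq. (4),
$$X_{k+k_1}-X_k=\frac{x(V)}{p(R_k)^2\,[1+y(R_k)x(V)]},\qquad Y_{k+k_1}-Y_k=\frac{y(V')}{p(R^k)^2\,[1+y(V')x(R^k)]}.$$
The product of these two increments is $O(e^{-3N/2})$.

In the linear terms we evaluate everything at $z_1$ instead of $z_2$. We also replace $X_k,\ Y_k,\ f',\ y(R_k)$ by $X_{k_1},\ Y_{k_1},\ f'_{k_1},\ y(w_{b+1})$. Each change is $O(e^{-ck_1})$, in relative terms for the factors $p$. The result is
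$$z=z_2+aU+a'U'+O(e^{-N-ck_1}), \tag{21}$$
where, with all quantities taken at $\delta=z_1$,
$$U=\frac{x(V)}{1+y(w_{b+1})x(V)},\qquad a=-\frac{Z_{12}+Y_{k_1}Z_{22}}{f'_{k_1}\,p(R_k)^2},$$
$$U'=\frac{y(V')}{1+y(V')x(R^k)},\qquad a'=-\frac{Z_{21}+X_{k_1}Z_{22}}{f'_{k_1}\,p(R^k)^2}.$$
The error in Eq. (21) changes $K(\cdot-z)$ negligibly in $L^1$.

The row vector $(1,Y_{k_1})Z$ has norm at least $e^{-Cm}$ and annihilates $(1,X_{k_1})^T$. Its second entry therefore has modulus at least $e^{-Cm}$. The same reasoning applies to the numerator of $a'$. Hence
$$|a|,\ |a'|=e^{W-N+O(k_0)}. \tag{22}$$

### E. Averaging over the two tails

Given regular $R_k$ and $R^k$, the numbers $z_2,a,a'$ are fixed, and $U,U'$ are independent.

We keep only those $V$ that belong to the set of Lemma 1 with $M=W$ and satisfy $|x(V)|\le e^{\ell}$ and $|1+y(w_{b+1})x(V)|\ge e^{-\ell}$. The discarded probability is negligible.

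Let $\sigma_1$ be the resulting subprobability law of $U$. It depends only on $w_{b+1}$ and is supported in $|u|\le e^{2\ell}$. It gives mass at most $e^{C\ell-DW}$ to each interval of length $e^{-W}$. Reversing words, we obtain a law $\sigma_2$ of $U'$ with the same bounds, depending only on $R^k$.

Let $g$ be the conditional expectation of $K(\cdot-z_2-aU-a'U')$ over the words $V,V'$ that we kept. By Eq. (22), $g$ has negligible mass outside an interval of length $e^{W-N+Ck_0}$. The Cauchy–Schwarz inequality and Plancherel's theorem give, up to a negligible term,
$$\|g\|_1^2\le e^{W-N+Ck_0}\int_{e^{N-1}\le|\xi|\le e^{N+1}}|\hat\sigma_1(a\xi)|^2\,|\hat\sigma_2(a'\xi)|^2\,d\xi. \tag{23}$$
By Eq. (7), the integral of $|\hat\sigma_2(a'\xi)|^2$ over this range is at most $e^{N-DW+Ck_0}$.

Now average over $w_1,\dots,w_b$. These words do not affect $a'$, $\sigma_1$ or $\sigma_2$. Let $\mathbb E'$ denote the average restricted to the event that $R_k$ is regular and that $\mathcal G$ of Lemma 2 holds at $\delta=z_1$. The restriction has negligible cost.

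On this event, Eqs. (4) and (16) give
$$\ln|p(R_k)|=\sum_{i=0}^{b+1}\ln|p(w_i)|+\sum_{i=0}^{b}\ln|1+y(w_i)x(w_{i+1})|+O(e^{-W}).$$
With $w_0$ and $w_{b+1}$ fixed, the sums have the form treated in Lemma 2. Since $|a\xi|=e^{W+O(k_0)}$, the number $a\xi$ lies in any given unit interval with $\mathbb E'$-probability at most $e^{Ck_0-W}$.

The maximum of $|\hat\sigma_1|^2$ on a unit interval is at most a constant times the integral of $|\hat\sigma_1|^2+|\partial\hat\sigma_1|^2$ over it. Equation (7), applied with $F=1$ and $F=U$, therefore gives
$$\mathbb E'|\hat\sigma_1(a\xi)|^2\le e^{Ck_0-W}\,e^{(1-D)W+Ck_0}\le e^{Ck_0-DW}.$$
Substituting into Eq. (23), we obtain, up to a negligible term,
$$\mathbb E'\|g\|_1^2\le e^{(1-2D)W+Ck_0}. \tag{24}$$
Since $D>1/2$ and $k_0=\kappa W$, this is negligible for small $\kappa$.

Averaging over the other letters and summing over $z_1$ in Eq. (20) proves the Proposition. Equations (15) and (12) follow, and so does Theorem 1. ∎

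## V. LACK OF SMOOTHNESS OF THE INVARIANT DENSITY

We prove Theorem 3. Suppose that $\nu$ has a density $P\in C^\infty(\mathbb R)$. The density $Q(u)=u^{-2}P(1/u)$ of $1/r$ is even and tends to zero at infinity. It satisfies
$$2P(u)=Q(u-\delta)+Q(u+\delta),$$
which shows that $Q$ is smooth at $0$ as well. Solving this equation from $+\infty$ gives, for $u>-\delta$,
$$Q(u)=2\sum_{j\ge0}(-1)^j\,\varphi_j(u)^2\,Q(\varphi_j(u)),\qquad \varphi_j(u)=\frac1{u+(2j+1)\delta}. \tag{25}$$

Each $\varphi_j$ maps the half-plane $\Pi=\{\operatorname{Re}u>-\delta/2\}$ into the compact disc $|u-1/\delta|\le1/\delta$, which lies inside $\Pi$. By the Schwarz–Pick lemma, long compositions have uniformly small derivatives and images of small diameter. Also $\sum_j\sup_\Pi|\varphi_j|^2<\infty$.

Iterating Eq. (25), we obtain
$$Q=\sum_\iota g_\iota\cdot(Q\circ\Phi_\iota).$$
Here $g_\iota$ and $\Phi_\iota$ are holomorphic on $\Pi$, with $\sum_\iota\sup|g_\iota|<\infty$ and $|\Phi_\iota'|\le1/4$. Each $\Phi_\iota$ maps $B=[0,2/\delta]$ into itself.

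Put $b_k=(\delta/4)^k\max_B|Q^{(k)}|/k!$. To compute $k$ derivatives of a summand at $u\in B$, we may replace $Q$ by its Taylor polynomial of degree $k$ at $\Phi_\iota(u)$. Cauchy's estimate on the circle of radius $\delta/4$ about $u$ then gives
$$b_k\le C\sum_{j\le k}4^{-j}b_j .$$
For large $k$ the last term can be absorbed on the left, and the discrete Gronwall inequality shows that the $b_k$ are bounded. So $Q$ is holomorphic in a complex neighborhood of $B$.

Iterate Eq. (25) until every $\Phi_\iota(\Pi)$ lies in a fixed compact part of this neighborhood. The series then extends $Q$ to a bounded holomorphic function on $\Pi$. Since $Q$ is even, it extends to a bounded entire function and is constant. A probability density on $\mathbb R$ cannot be constant. ∎

## VI. DISCUSSION

The Lyapunov exponent can be more regular than the invariant distribution from which it is computed. At $\beta=1$ the distribution is singular [2], yet $\lambda$ is absolutely continuous near that point. The reason is visible in Eq. (24): each resonance has two tails, so dimension greater than $1/2$ suffices.

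The margin is narrow at the critical strength $\beta=1/4$. There $h=\ln2$, and $h-\gamma=-\lambda(1/4)$ is about $0.043$ numerically [4]. This may explain why a curve of finite length looks so rough.

Several questions remain open. Theorem 1 does not exclude cusps, and our proof gives no useful value of $q$. What is the best exponent as a function of $\beta$? Does $\lambda$ acquire more and more derivatives as $\beta\to\infty$? Finally, the identity (8) uses the fairness of the coin. It would be interesting to know for which biased coins the curve still has finite length.
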